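# A SHARP OFF-POLICY BOUND FOR SEMIVALUE CREDITS IN MONOTONE SUBMODULAR GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model that writes rules for a library trains on groups of samples, and a credit divides each group's gain among its members. The analysis of RuleForge shows that a semivalue credit yields the gradient of a weighted sum of group gains. That identity describes an infinitesimal step. For monotone submodular gains, we extend it to an inequality between any two writers. The objective rises by at least a credit-weighted power of the likelihood ratio, and we determine exactly which powers each semivalue allows. The Shapley credit allows the logarithm, so any gain in Shapley-weighted log-likelihood is matched by a gain in the objective, in any model class and with no trust region. Now suppose the writers form a compact convex set and give every rule probability at least $e^{-D}$. With groups of $n$ rules, $O(\varepsilon^{-4}D^2\log n)$ exact refits then keep, on average, $(1-\varepsilon)/2$ of the best writer's group gain. A reweighted credit keeps $(1-\varepsilon)(1-1/e)$. The earlier factor, stated for arbitrary sets of writers, is of order $1/\log n$ and presumes a global maximizer. On RuleForge's own library game and a convex set of writers, Shapley refitting approaches the global maximum at rate $1/T$. All results concern exact expectations.

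## 1 INTRODUCTION

A library of heuristics is useful when its members complement one another. A new rule is worth only what it adds, so the gain from a set of rules has diminishing returns. RuleForge (Anonymous, 2026) trains a *writer* model on this gain. It samples a group of $n$ rules and gives each its Shapley share of what the group adds.

Two propositions support that design. Let $J_m$ be the expected gain of $m$ samples. The first proposition says that a semivalue credit yields the gradient of a weighted sum of the $J_m$. It extends the single-goal results of MaxRL and TailRL (Tajwar et al., 2026; Ramasubramanian et al., 2026). The second says that a global maximizer of the centered Shapley objective keeps $(n-1)/(nH_{n-1})$ of the best $J_n$, where $H_n$ is the harmonic number. Training falls between the two. The first holds only at the writer that drew the samples, and the second does not say how to reach a maximizer.

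What does a credit guarantee once the writer has moved? Our answer rests on two facts. First, submodularity makes every second derivative of the objective nonpositive, so its curvature is controlled by what happens when all probabilities are scaled together. Second, the Shapley credits sum to the group's gain, which grows under that scaling. Together these facts make the Shapley objective convex in the log-probabilities. Its tangent in those coordinates, the credit-weighted log-likelihood, is therefore a global lower bound.

We make three contributions, all for monotone submodular gains.

- An off-policy bound between any two writers, with a necessary and sufficient condition on the semivalue (Theorem 1). For the Shapley credit it extends to replay from a fixed distribution and, with an explicit penalty, to centered and clipped updates (Corollary 1).
- A constant factor for $J_n$ on compact convex sets of writers with a probability floor, after a number of refits that is logarithmic in $n$. The factor approaches $n/(2n-1)$ for the Shapley credit and $1-(1-1/n)^n$ for a geometric credit (Theorem 2).
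- Global convergence of Shapley refitting on library games and convex sets of writers, at a rate $1/T$ whose constant cannot be lowered (Theorem 3).

## 2 PROBLEM STATEMENT

Rules form a finite set $\mathcal R$. A *game* is a monotone submodular function $\gamma$ on subsets of $\mathcal R$ with $\gamma(\emptyset)=0$. We write $\gamma(r\mid S)=\gamma(S\cup\{r\})-\gamma(S)$. The games of RuleForge are *library games*, $\gamma(S)=\sum_g\max_{r\in S}\Delta(r,g)$, where $\Delta(r,g)\ge0$ is the gain of rule $r$ on one of finitely many goals $g$.

A *writer* $\pi$ is a distribution with full support on $\mathcal R$. A *group* is $n$ independent samples $r_1,\dots,r_n$, and copies of a rule count as separate players. Weights $q_0,\dots,q_{n-1}\ge0$ that sum to one define the *semivalue credit*

$$R_i=\sum_{k=0}^{n-1}q_k\binom{n-1}{k}^{-1}\sum_{I\subseteq[n]\setminus\{i\},\ |I|=k}\gamma\big(r_i\mid\{r_j:j\in I\}\big).\tag{1}$$

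Per-sample credit has $q_0=1$, and the Shapley credit has $q_k=1/n$. The best-of-$k$ credit in its marginal form (Walder & Karkhanis, 2025) has $q_{k-1}=1$, and $k=n$ gives leave-one-out credit. For $n\ge2$, the *geometric credit* has $q_k$ proportional to $(n/(n-1))^k$.

With $J_m(\pi)=\mathbb E\,\gamma(\{r_1,\dots,r_m\})$ and $J_0=0$, the credit's *objective* is

$$O(\pi)=\sum_{m=1}^n w_mJ_m(\pi),\qquad w_m=\frac{n\,q_{m-1}}{m}.\tag{2}$$

Proposition 1 of Anonymous (2026) states that $\mathbb E\sum_iR_i\nabla_\theta\log\pi_\theta(r_i)=\nabla_\theta O(\pi_\theta)$. Our task is to bound $O(\pi')-O(\pi)$ from below for an arbitrary writer $\pi'$, using only the credits of groups drawn from $\pi$.

## 3 REFITTING

Refitting draws groups from the current writer, credits them and fits a new writer to the credited samples. Appendix A gives the formal statements and proofs.

**Step 1, the surrogate.** For $\kappa\ge0$ let $\ell_\kappa(\rho)=(\rho^{1-\kappa}-1)/(1-\kappa)$, with $\ell_1=\log$. The *surrogate* is

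$$L_\kappa(\pi'\mid\pi)=\mathbb E_\pi\sum_{i=1}^nR_i\,\ell_\kappa\!\left(\frac{\pi'(r_i)}{\pi(r_i)}\right).\tag{3}$$

The choice $\kappa=0$ is the usual importance-ratio loss, and $\kappa=1$ is supervised fine-tuning with the credits as weights. Every $\kappa$ gives the same gradient at $\pi'=\pi$. A smaller $\kappa$ gives a larger surrogate.

**Step 2, the exponent.** Theorem 1 shows that

$$O(\pi')-O(\pi)\ \ge\ L_\kappa(\pi'\mid\pi)\tag{4}$$

holds for all games and writers exactly when

$$k\,q_k\ \le\ \kappa\,P_k\quad\text{for }1\le k\le n-1,\qquad P_k=q_0+\dots+q_{k-1}.\tag{5}$$

When Equation 5 fails, some update raises the surrogate and lowers the objective. For $n\ge2$ the least valid exponent is $0$ for per-sample credit and $1$ for the Shapley credit. The geometric credit allows $\kappa=2$. A best-of-$k$ credit with $k\ge2$ allows none. Equation 4 can be averaged over prompts, so it also covers a network that shares parameters across them.

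**Step 3, the refit.** Given a set of writers $\Pi$ and a start $\pi_0\in\Pi$, each round sets

$$\pi_{t+1}\in\arg\max_{\pi'\in\Pi}L_\kappa(\pi'\mid\pi_t).\tag{6}$$

There is no step size. Under Equation 5 the objective never falls, whatever $\Pi$ is. This remains true for an inexact fit whose surrogate is nonnegative.

**What refitting reaches.** Let $\Pi$ be compact and convex, with every probability at least $e^{-D}$. Theorem 2 shows that the mean of $J_n(\pi_t)$ over $O(\varepsilon^{-4}D^2\log n)$ rounds is at least $(1-\varepsilon)\,\alpha\max_\Pi J_n$. Here $\alpha=n/(2n-1)$ for the Shapley credit and $\alpha=1-(1-1/n)^n$ for the geometric credit. On library games, Theorem 3 shows that $T$ Shapley refits reach $1-D/T$ of the global maximum of $O$.

## 4 EVALUATION

We compare the guarantees with earlier ones analytically and report no experiments.

**Observation 1. The bound removes a penalty from the classical one.** The bound of Dayan & Hinton (1997) can treat a whole group as one action. Applied to each $J_m$ of the Shapley objective, it gives

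$$O(\pi')-O(\pi)\ \ge\ L_1(\pi'\mid\pi)-\Big(\sum_{m<n}J_m(\pi)\Big)\,\mathrm{KL}(\pi\,\|\,\pi').\tag{7}$$

The coefficient is at least $\frac{n-1}{2}J_n(\pi)$. Theorem 1 replaces it with zero. Over all distributions, the maximizer of the right side of Equation 7 moves at most $2/(n+1)$ of the way to the Shapley refit.

**Observation 2. The Shapley credit is extreme among the semivalues that are safe for fine-tuning.** Call a semivalue *safe* if a gain in $L_1$ never lowers its objective, in any game. Every safe semivalue has $P_k\ge k/n$ for all $k$, so the Shapley credit puts the most weight on large subsets (Corollary 2). This supports the Shapley weights without an appeal to variance.

**Observation 3. On convex sets of writers, the factor for $J_n$ does not vanish as $n$ grows.** Table 1 compares the factors. The earlier one is tight over arbitrary sets of writers (Anonymous, 2026), so improving it for the same objective requires an assumption on the set.

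Table 1: Guaranteed share of the best $J_n$. The last two rows are means over rounds and omit the factor $1-\varepsilon$.

| Writer | Set of writers | $n=8$ | $n=64$ | $n\to\infty$ |
|---|---|---|---|---|
| Global maximizer, centered Shapley objective | arbitrary | 0.337 | 0.208 | 0 |
| Shapley refits | compact, convex, with a floor | 0.533 | 0.504 | $1/2$ |
| Geometric refits | compact, convex, with a floor | 0.656 | 0.635 | $1-1/e$ |

## 5 RELATED WORK

**Credit for groups of samples.** MaxRL, TailRL and RuleForge derive on-policy gradient identities. Song et al. (2026) recover the TailRL gradient from a likelihood update at the current policy. Bagirov et al. (2025) write the off-policy best-of-$k$ gradient with a product of ratios and approximate it to first order. The Shapley objective is the expected potential of Hart & Mas-Colell (1989). To our knowledge, neither Equation 4 for the Shapley credit of a finite group nor the condition of Equation 5 has appeared before.

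**Lower bounds for policy improvement.** Reward-weighted likelihood bounds the gain in expected reward (Dayan & Hinton, 1997; Peters & Schaal, 2007; Le Roux, 2016), and Baum & Eagon (1967) give the corresponding update for polynomials with nonnegative coefficients. Trust regions subtract a divergence instead (Schulman et al., 2015). Štrupl et al. (2021) and Wang et al. (2026) study convergence when each sample has its own reward. On library games with $n\to\infty$, Shapley refitting becomes the EM algorithm for mixture weights. Theorem 3 carries the analysis of that limit (Cover, 1984; Csiszár & Tusnády, 1984) to finite groups and borrows its telescoping argument. Cheung et al. (2025) analyze a related multiplicative update in markets.

**Submodular maximization.** The constants of Theorem 2 are familiar from equilibria and local optima. Vetta (2002) proves the factor $1/2$ for valid utility games, and Augustine et al. (2010) prove $n/(2n-1)$ for Shapley profit-sharing games. The geometric weights are a discrete form of the non-oblivious potential of Filmus & Ward (2014) and Zhang et al. (2022). What we add is that refitting reaches these constants in few rounds. Mirror ascent reaches $1/2$ with an iteration bound that can be linear in $n$ (Hassani et al., 2017). Purpose-built parallel algorithms already reach $1-1/e-\varepsilon$ in logarithmically many rounds (Balkanski et al., 2018), and we claim no improvement on them.

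## 6 LIMITATIONS AND CONCLUSION

Our surrogates are expectations, and we do not bound the error from finitely many groups. Unlike the gradient identity, Theorem 1 needs a monotone submodular gain. It uses ratios of whole sequences and does not cover length normalization. Theorems 2 and 3 need exact refits over a convex set, which mixtures of fixed models form but a single network generally does not. We do not know whether the number of rounds in Theorem 2 is optimal.

Within these limits, the credits of one writer's samples bound the objective of every other writer whenever Equation 5 holds. For the Shapley credit, the bound is the ordinary weighted fine-tuning loss.

## A PROOFS FOR SECTIONS 3 AND 4

**Writers with blanks.** Let $X=\{x\in\mathbb R_{\ge0}^{\mathcal R}:\sum_rx_r\le1\}$. A draw from $x\in X$ is rule $r$ with probability $x_r$ and a blank otherwise. Let $Q_k$ be the set of rules among $k$ independent draws. Then $J_k(x)=\mathbb E\,\gamma(Q_k)$ and $O(x)$ are polynomials on $X$. Define

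$$c_k(r;x)=\mathbb E\,\gamma(r\mid Q_k),\qquad C_r(x)=n\sum_{k=0}^{n-1}q_k\,c_k(r;x).$$

The function $S\mapsto\gamma(r\mid S)$ is nonnegative and nonincreasing, and it vanishes once $r\in S$. Hence $c_0\ge c_1\ge\dots\ge0$. Conditioning on $r_i$ in Equation 1, and on the last of $k+1$ draws, gives for every function $f$

$$\mathbb E_\pi\sum_iR_if(r_i)=\sum_r\pi(r)\,C_r(\pi)f(r),\qquad\sum_rx_r\,c_k(r;x)=J_{k+1}(x)-J_k(x).\tag{8}$$

**Theorem 1** *For $n\ge1$, a semivalue $q$ and $\kappa\ge0$, the following are equivalent.*

*(a) $kq_k\le\kappa P_k$ for $1\le k\le n-1$.*

*(b) $O(\pi')-O(\pi)\ge L_\kappa(\pi'\mid\pi)$ for every monotone submodular game on a finite set of rules and all writers $\pi,\pi'$.*

*(c) For every such game and pair of writers, $L_\kappa(\pi'\mid\pi)>0$ implies $O(\pi')\ge O(\pi)$.*

Both sides of (b) vanish at $\pi'=\pi$, so their gradients agree there. This recovers the gradient identity for these games and credits.

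The Shapley credit meets (a) with equality at $\kappa=1$. For the geometric credit put $\lambda=n/(n-1)$. Bernoulli's inequality gives $\lambda^k\ge1+k/(n-1)$, so

$$P_k=(n-1)(1-\lambda^{-k})\,q_k\ge\frac{(n-1)\,k\,q_k}{n-1+k}\ge\frac{kq_k}{2},$$

and $\kappa=2$ is valid. If $q_0=0$, the first $k$ with $q_k>0$ violates (a) for every $\kappa$.

**Proof of Theorem 1.** Assume (a). We prove the following for all $x,x'\in X$ with positive entries, which gives (b) by Equation 8:

$$O(x')-O(x)\ \ge\ \sum_rx_r\,C_r(x)\,\ell_\kappa(x'_r/x_r).\tag{9}$$

*Derivatives.* Raising $x_s$ moves probability from the blank to $s$ in each draw. For any set function $h$ and $k\ge1$, the product rule therefore gives

$$\partial_s\,\mathbb E\,h(Q_k)=k\,\mathbb E\big[h(Q_{k-1}\cup\{s\})-h(Q_{k-1})\big],$$

and so $\sum_sx_s\,\partial_s\,\mathbb E\,h(Q_k)=k\big(\mathbb E\,h(Q_k)-\mathbb E\,h(Q_{k-1})\big)$.

Taking $h=\gamma$ gives $\partial_rO=C_r$. Taking $h=\gamma(r\mid\cdot)$ shows that the symmetric matrix $M_{rs}=-\partial_r\partial_sO$ has nonnegative entries. It also gives, with $c_k=c_k(r;x)$,

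$$\sum_sM_{rs}x_s=n\sum_{k=1}^{n-1}kq_k(c_{k-1}-c_k)\le\kappa n\sum_{k=1}^{n-1}P_k(c_{k-1}-c_k)=\kappa n\sum_{j=0}^{n-2}q_j(c_j-c_{n-1})\le\kappa\,C_r.\tag{10}$$

*A path of power means.* For $t\in[0,1]$ define $z(t)$ by $\ell_\kappa(z_r(t)/x_r)=t\,\ell_\kappa(x'_r/x_r)$. Then $z_r(t)$ is the power mean of $x_r$ and $x'_r$ with weights $1-t$ and $t$ and exponent $1-\kappa\le1$. It is positive and at most $(1-t)x_r+tx'_r$, so $z(t)\in X$. Differentiating gives

$$\dot z_r=x_r^{1-\kappa}z_r^{\kappa}\,\ell_\kappa(x'_r/x_r),\qquad\ddot z_r=\kappa\,\dot z_r^2/z_r.$$

Put $u_r=\dot z_r/z_r$ and evaluate $C$ and $M$ at $z(t)$. Since $u_ru_s\le(u_r^2+u_s^2)/2$ and $M$ is symmetric with nonnegative entries,

$$\frac{d^2}{dt^2}O(z(t))=\kappa\sum_rC_rz_ru_r^2-\sum_{r,s}M_{rs}z_rz_su_ru_s\ \ge\ \sum_rz_ru_r^2\Big(\kappa C_r-\sum_sM_{rs}z_s\Big).$$

This is nonnegative by Equation 10. So $O(z(t))$ is convex, and $O(x')-O(x)$ is at least its derivative at $t=0$. That derivative is the right side of Equation 9.

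Clearly (b) implies (c). It remains to refute (c) when $kq_k>\kappa P_k$ for some $k$.

*A violation of Equation 9.* Take $\gamma(S)=\min(|S|,k)$ on $N$ rules, and let $x$ be uniform with total mass one. As $N\to\infty$, repeated draws become negligible. The polynomials $t\mapsto O(tx)$ have degree at most $n$, so they converge, with their derivatives, to

$$\Psi(t)=\sum_mw_m\,\mathbb E\min\big(\mathrm{Bin}(m,t),k\big).$$

We have $\Psi'(t)=n\sum_jq_j\Pr[\mathrm{Bin}(j,t)<k]$. Hence $\Psi'(1)=nP_k$ and $\Psi''(1)=-nkq_k$. Since $\ell_\kappa'(1)=1$ and $\ell_\kappa''(1)=-\kappa$,

$$\Psi(t)-\Psi(1)-\Psi'(1)\,\ell_\kappa(t)=-\tfrac n2\,(kq_k-\kappa P_k)(1-t)^2+o\big((1-t)^2\big).$$

Fix $t<1$ near one, and then a large $N$. For $x'=tx$, the left side $a$ and the right side $b$ of Equation 9 satisfy $a<b\le0$.

*A change of sign.* Pick $v$ with $-b<v<-a$. Pick $\omega>1$ so near one that $v'=v\,\ell_\kappa(\omega)/(\omega-1)$ exceeds $-b$. Add a new rule that contributes $v/(n\delta(\omega-1))$ additively to $\gamma$. Multiply $x$ and $x'$ by $1-\delta$, and give the new rule probability $\delta$ in $x$ and $\omega\delta$ in $x'$. Both vectors lie in $X$ for small $\delta$. As $\delta\to0$, the left side of Equation 9 tends to $a+v<0$ and the right side to $b+v'>0$.

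Fix a small $\delta$. Scale both vectors by a factor just below one, and give their remaining mass to a rule that adds nothing. They are now writers, and both strict inequalities persist by continuity. This refutes (c). ∎

When $q_0=0$, the failure occurs already on library games. For $\gamma(S)=\min(|S|,1)$ and any $t\in(0,1)$ we have $a<0=b$, and the last step applies unchanged.

**Centering, clipping and replay.** RuleForge centers its credits, clips its ratios and fills some slots of a group with earlier rules. The next result treats these devices.

**Corollary 1** *Let $n\ge2$, let $R_i$ be the Shapley credit of a monotone submodular game, and put $\rho_i=\pi'(r_i)/\pi(r_i)$ for writers $\pi,\pi'$.*

*(a) Let $A_i=R_i-\frac1n\sum_jR_j$ and $O^-=\sum_{m<n}J_m/m$. For any clipped ratios $\tilde\rho_i$,*

$$O^-(\pi')-O^-(\pi)\ \ge\ \mathbb E_\pi\sum_i\Big[\min(\rho_iA_i,\tilde\rho_iA_i)-R_i\,(\rho_i-1-\log\rho_i)\Big].$$

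*(b) Suppose each slot is independently a fresh draw from $\pi$ with probability $\beta\in(0,1)$, and otherwise a draw from a fixed distribution $\mu$. Then*

$$O\big(\beta\pi'+(1-\beta)\mu\big)-O\big(\beta\pi+(1-\beta)\mu\big)\ \ge\ \mathbb E\sum_{i\ \mathrm{fresh}}R_i\log\rho_i.$$

**Proof of Corollary 1.** For (a), write $\rho=\pi'/\pi$ and $C^-_r=C_r(\pi)-c_{n-1}(r;\pi)$, so that $C_r^-\le C_r(\pi)$. The Shapley credits sum to $\gamma(Q_n)$, and $\rho_1-1$ has mean zero and is independent of the other draws. Hence

$$\mathbb E\Big[\frac1n\sum_jR_j\sum_i(\rho_i-1)\Big]=\sum_r\pi(r)\,c_{n-1}(r;\pi)\,(\rho(r)-1).$$

With $\sum_iA_i=0$ and Equation 8, this gives $\mathbb E\sum_i\rho_iA_i=\sum_r\pi(r)C^-_r(\rho(r)-1)$. Theorem 1 for groups of $n-1$ gives $O^-(\pi')-O^-(\pi)\ge\sum_r\pi(r)C_r^-\log\rho(r)$. Now write $\log\rho=(\rho-1)-(\rho-1-\log\rho)$. The last bracket is nonnegative, so replacing its weight $C^-_r$ by $C_r(\pi)$ lowers the bound. Taking the minimum with $\tilde\rho_iA_i$ lowers it again.

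For (b), make a fresh copy of every rule and a replayed copy of every rule in the support of $\mu$. The game that ignores these labels is monotone and submodular. Apply Equation 9 to it. Replayed copies have ratio one and drop out. ∎

**Safe credits.** Anonymous (2026) shows that a maximizer of $O$ over any set of writers keeps $1/\sum_mw_m$ of the best $J_n$. Among safe semivalues, the Shapley credit makes this factor largest.

**Corollary 2** *A safe semivalue has $P_k\ge k/n$ for all $k$, and $\sum_mw_m\ge H_n$. Equality in the latter holds only for the Shapley credit.*

**Proof of Corollary 2.** By Theorem 1, safety means $kq_k\le P_k$, that is, $P_{k+1}/(k+1)\le P_k/k$. Since $P_n=1$, we get $P_k\ge k/n$. Summation by parts gives $\sum_mw_m=1+n\sum_{k=1}^{n-1}P_k/(k(k+1))\ge H_n$. Equality forces $P_k=k/n$ for every $k$. ∎

**The classical bound.** The inequality $y-1\ge\log y$ for $y=\rho_1\cdots\rho_m$ gives

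$$J_m(\pi')-J_m(\pi)\ge\mathbb E_\pi\Big[\gamma(Q_m)\sum_{i\le m}\log\rho_i\Big]=m\sum_r\pi(r)\big(J_{m-1}(\pi)+c_{m-1}(r;\pi)\big)\log\rho(r).$$

Dividing by $m$ and summing gives Equation 7. By Equation 8, $J_m$ is concave in $m$. So $J_m\ge mJ_n/n$, and $S=\sum_{m<n}J_m$ is at least $(n-1)J_n/2$. For $\gamma\ne0$, the maximizer of the right side of Equation 7 is $\pi(r)(C_r+S)/(J_n+S)$. It mixes $\pi$ with the Shapley refit $\pi(r)C_r/J_n$ and gives the refit weight $J_n/(J_n+S)\le2/(n+1)$.

**The gain of a group after refitting.** Let $\mathrm{OPT}$ be the largest $\mathbb E\,\gamma(\{o_1,\dots,o_n\})$ over random tuples of rules whose $n$ marginal distributions have their average in $\Pi$. The rules may be dependent. Independent draws from one writer qualify, so $\mathrm{OPT}\ge\max_\Pi J_n$.

**Theorem 2** *Let $n\ge2$ and let $\gamma$ be a monotone submodular game. Let $\Pi$ be a compact convex set of writers whose probabilities are all at least $e^{-D}$, with $D\ge1$. Run Equation 6 with one of two settings:*

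- *the Shapley credit, $\kappa=1$ and $\alpha=n/(2n-1)$;*
- *the geometric credit, $\kappa=2$ and $\alpha=1-(1-1/n)^n$.*

*For $\varepsilon\in(0,1)$ put $W=\lceil4D/\varepsilon\rceil$, $B=\lceil50WH_n/\varepsilon^2\rceil$ and $T=BW$. Then*

$$\frac1T\sum_{t=0}^{T-1}J_n(\pi_t)\ \ge\ (1-\varepsilon)\,\alpha\,\mathrm{OPT},\qquad\liminf_{t\to\infty}J_n(\pi_t)\ \ge\ \alpha\,\mathrm{OPT}.$$

The floor costs little. Mixing a share $\eta$ of the uniform distribution into every member of a compact convex set gives the floor $\eta/|\mathcal R|$ and keeps at least $1-\eta$ of $\mathrm{OPT}$.

The geometric factor is the best possible against this benchmark. Take $n$ rules with $\gamma(S)=|S|$, and let $\Pi$ contain the uniform writer. Then $\mathrm{OPT}=n$, while concavity gives $J_n(\pi)=\sum_r\big(1-(1-\pi(r))^n\big)\le\alpha n$ for every writer.

**Proof of Theorem 2.** The case $\mathrm{OPT}=0$ is trivial, so scale $\gamma$ to make $\mathrm{OPT}=1$. Write

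$$\nu_t(r)=\pi_t(r)C_r(\pi_t),\qquad Z_t=\sum_r\nu_t(r),\qquad\rho_t=\frac{\pi_{t+1}}{\pi_t},\qquad\Lambda_t=L_\kappa(\pi_{t+1}\mid\pi_t).$$

Since $\pi_t$ is feasible in Equation 6, Theorem 1 gives $0\le\Lambda_t\le O(\pi_{t+1})-O(\pi_t)$.

*The weights.* By Equation 8, at the writer $\pi_t$,

$$Z_t+\sum_{k=0}^{n-1}q_kJ_k=\sum_{k=0}^{n-1}q_k\big(nJ_{k+1}-(n-1)J_k\big)\ \le\ \frac{J_n}{\alpha}.\tag{11}$$

For the Shapley credit the middle sum is $J_n+\frac1n\sum_{k=1}^{n-1}J_k\le(2-1/n)J_n$. For the geometric credit, $nq_{k-1}=(n-1)q_k$ makes it telescope to $nq_{n-1}J_n$, and $nq_{n-1}=1/\alpha$. In both settings $Z_t\le2$. Also $w_m\le2/m$, so $0\le O\le2H_n$ on $\Pi$. Finally $q_m\le w_m$ for $1\le m\le n-1$.

*One refit discards little.* The partial derivatives of $L_\kappa(\cdot\mid\pi_t)$ at $\pi_{t+1}$ are $C_r(\pi_t)\rho_t(r)^{-\kappa}$. Optimality over the convex set $\Pi$ gives, for every $\sigma\in\Pi$,

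$$\sum_r\sigma(r)\,C_r(\pi_t)\,\rho_t(r)^{-\kappa}\ \le\ \sum_r\nu_t(r)\,\rho_t(r)^{1-\kappa}=Z_t-(\kappa-1)\Lambda_t\ \le\ Z_t.\tag{12}$$

Taking $\sigma=\pi_t$ in the first inequality gives $\sum_r\nu_t\rho_t^{-\kappa}(1-\rho_t)\le0$. Therefore

$$\Lambda_t\ge\sum_r\nu_t\big[\ell_\kappa(\rho_t)+\rho_t^{-\kappa}(1-\rho_t)\big].$$

With $y=-\ell_\kappa(\rho_t)$, the bracket equals $e^y-1-y$ for $\kappa=1$ and $y^2$ for $\kappa=2$. Both are at least $[y]_+^2/2$. Let $\pi_t\wedge\pi_{t+1}\in X$ be the entrywise minimum. Equation 9 and the Cauchy–Schwarz inequality give

$$O(\pi_t)-O(\pi_t\wedge\pi_{t+1})\le\sum_r\nu_t(r)\,[y(r)]_+\le\sqrt{2Z_t\Lambda_t}\le2\sqrt{\Lambda_t}.\tag{13}$$

*The union of the groups in a window.* Fix rounds $s,\dots,s+W$, and put

$$\Gamma=O(\pi_{s+W})-O(\pi_s),\qquad\xi=\Gamma+2\sqrt{W\Gamma}.$$

For each slot $i\le n$ independently, draw a Markov chain $r_i^s,\dots,r_i^{s+W}$ with $r_i^t\sim\pi_t$ and consecutive draws maximally coupled. Thus $\Pr[r_i^t=r_i^{t+1}=r]=\min(\pi_t(r),\pi_{t+1}(r))$. Define

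$$S_m^t=\{r_1^t,\dots,r_m^t\},\qquad U_m=\bigcup_{t=s}^{s+W}S_m^t,\qquad V_m=\mathbb E\,\gamma(U_m).$$

The set $I_m^t=\{r_i^t:i\le m,\ r_i^t=r_i^{t+1}\}$ is distributed as $Q_m$ under $\pi_t\wedge\pi_{t+1}$, and it lies in $S_m^t\cap S_m^{t+1}$. Build $U_m$ backward in time. By submodularity, adding $S_m^t$ to the later sets gains at most $\gamma(S_m^t)-\gamma(I_m^t)$. Hence

$$V_m\le J_m(\pi_{s+W})+\sum_{t=s}^{s+W-1}\big[J_m(\pi_t)-J_m(\pi_t\wedge\pi_{t+1})\big].$$

Sum this with weights $w_m$. The $\Lambda_t$ of the window add up to at most $\Gamma$, so Equation 13 gives $\sum_mw_mV_m\le O(\pi_{s+W})+2\sqrt{W\Gamma}$. Since $O(\pi_t)\ge O(\pi_s)$, every $t$ in the window satisfies

$$\sum_{k=0}^{n-1}q_k\big(V_k-J_k(\pi_t)\big)\ \le\ \sum_{m=1}^nw_m\big(V_m-J_m(\pi_t)\big)\ \le\ \xi.\tag{14}$$

The first inequality uses $V_0=0$, $V_m\ge J_m(\pi_t)$ and $q_m\le w_m$.

*The optimum adds little to the union.* Put $a(r)=n\sum_kq_k\,\mathbb E\,\gamma(r\mid U_k)$. Since $U_k\supseteq S_k^t$, we have $0\le a(r)\le C_r(\pi_t)$ throughout the window. Take an optimal tuple, independent of the chains, with average marginal $\sigma\in\Pi$. Monotonicity and submodularity give $\gamma(\{o_1,\dots,o_n\})\le\gamma(U_k)+\sum_i\gamma(o_i\mid U_k)$. Taking expectations and averaging over $k$ with weights $q_k$,

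$$1\le\sum_kq_kV_k+\sum_r\sigma(r)\,a(r).\tag{15}$$

Equation 12 gives $\sum_r\sigma(r)a(r)\rho_t(r)^{-\kappa}\le Z_t$. Average this over $s\le t<s+W$. By the inequality of arithmetic and geometric means, the average of $\rho_t(r)^{-\kappa}$ is at least $(\pi_s(r)/\pi_{s+W}(r))^{\kappa/W}\ge e^{-2D/W}$. So $\sum_r\sigma(r)a(r)$ is at most $e^{2D/W}$ times the average of $Z_t$. Substituting this and Equation 14 into Equation 15, and then using Equation 11,

$$\frac1W\sum_{t=s}^{s+W-1}J_n(\pi_t)\ \ge\ \alpha\,e^{-2D/W}\,(1-\xi).\tag{16}$$

*Averaging over windows.* Take $s=0,W,\dots,(B-1)W$. The values of $\Gamma$ sum to at most $2H_n$. By concavity, the mean of $\xi$ is at most

$$\frac{2H_n}{B}+2\sqrt{\frac{2WH_n}{B}}\le\frac{\varepsilon}{25}+\frac{2\varepsilon}{5}<\frac\varepsilon2.$$

Since $e^{-2D/W}\ge1-\varepsilon/2$, averaging Equation 16 proves the first claim.

For the second claim, fix any $W$ and let $s\to\infty$. Then $\xi\to0$, because $O(\pi_t)$ is nondecreasing and bounded. Within the window, Equation 14 gives $J_n(\pi_t)\le V_n\le J_n(\pi_s)+\xi/w_n$. So Equation 16 gives $\liminf_sJ_n(\pi_s)\ge\alpha e^{-2D/W}$, and $W$ is arbitrary. ∎

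**Library games.** On a library game the Shapley objective is concave in the probabilities as well as convex in their logarithms. The two properties together give global convergence.

**Theorem 3** *Let $\gamma\ne0$ be a library game, and let $\Pi$ be a convex set of writers in which each refit exists. Run Equation 6 with the Shapley credit and $\kappa=1$. For $\sigma\in\Pi$, let $\hat\sigma$ be the distribution $\hat\sigma(r)=\sigma(r)C_r(\sigma)/J_n(\sigma)$. Then for every $T\ge1$,*

$$O(\sigma)-O(\pi_T)\ \le\ \frac{J_n(\sigma)\,\mathrm{KL}(\hat\sigma\,\|\,\pi_0)}{T}.$$

*For no $n$ does the bound remain valid when multiplied by a constant below one.*

We have $J_n\le O$, since $J_m\ge mJ_n/n$. So if the start gives every rule probability at least $e^{-D}$, then $O(\pi_T)\ge(1-D/T)\sup_\Pi O$, whatever the group size.

**Proof of Theorem 3.** Splitting each goal by levels of gain writes $\gamma(S)=\sum_jb_j\mathbf 1[S\cap Y_j\ne\emptyset]$, a finite sum with $b_j>0$ and nonempty sets $Y_j$. With $x(Y)=\sum_{r\in Y}x_r$,

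$$O(x)=\sum_jb_j\,\psi\big(x(Y_j)\big),\qquad\psi(p)=\sum_{m=1}^n\frac{1-(1-p)^m}{m}.$$

Extend $\psi$ by $\psi(p)=H_n+\log p$ for $p>1$. Since $\psi'(1)=1$, the extension is continuously differentiable, increasing and concave. Moreover $p\psi'(p)=1-[1-p]_+^n$ is nondecreasing, so $u\mapsto\psi(e^u)$ is convex and increasing. The function $\log x(Y)$ is convex in $\log x$. On the whole positive orthant, the extended $O$ is therefore concave in $x$ and convex in $\log x$.

Rules outside every $Y_j$ have $C_r=0$ and do not affect $O$, so we omit them from the sums. All other rules have $C_r>0$. Keep the notation $Z_t$ and $\rho_t$. Put $\nu(r)=\sigma(r)C_r(\sigma)$, whose sum is $Z=J_n(\sigma)$ by Equation 8. Consider the vector $y_r=\nu(r)/C_r(\pi_t)$. Convexity in the logarithms at $\sigma$ and concavity at $\pi_t$ give

$$O(\sigma)+\sum_r\nu(r)\log\frac{C_r(\sigma)}{C_r(\pi_t)}\ \le\ O(y)\ \le\ O(\pi_t)+Z-Z_t.\tag{17}$$

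Equation 12 needs only the convexity of $\Pi$. Together with $\log u\le u-1$, it gives

$$\sum_r\nu(r)\log\frac{C_r(\pi_t)}{C_r(\sigma)\,\rho_t(r)}\ \le\ \sum_r\frac{\sigma(r)\,C_r(\pi_t)}{\rho_t(r)}-Z\ \le\ Z_t-Z.\tag{18}$$

Adding Equations 17 and 18 gives $O(\sigma)-O(\pi_t)\le\sum_r\nu(r)\log\rho_t(r)$. Sum over $t<T$. Theorem 1 gives $O(\pi_t)\le O(\pi_T)$, so

$$T\big(O(\sigma)-O(\pi_T)\big)\le Z\sum_r\hat\sigma(r)\log\frac{\pi_T(r)}{\pi_0(r)}=Z\big(\mathrm{KL}(\hat\sigma\|\pi_0)-\mathrm{KL}(\hat\sigma\|\pi_T)\big).$$

Dropping the last divergence proves the bound.

For the constant, let $\Pi$ be all writers on $2N$ rules, each with a goal of its own. Half of the rules gain $1$ and half gain $1-\delta$. Let $\pi_0$ be uniform within each half, with mass $e^{-D}$ on the better half, and let $\sigma$ tend to the uniform distribution on that half. A refit sets $\pi_{t+1}=\nu_t/Z_t$.

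As $N\to\infty$, $C_r$ tends to $n\gamma(\{r\})$, and both $O$ and $J_n$ tend to $n$ times the mean gain of a rule. In this limit the bound is $nD/T$, and each refit multiplies the odds of the better half by $1/(1-\delta)$. Fix $\eta\in(0,1)$, take $T=D^2$ and $\delta=(1-\eta)/D$, and let the integer $D$ grow. The odds after $T$ refits are $e^{-D}(1-\delta)^{-T}/(1-e^{-D})$, which tends to zero. The gap is therefore $(1-o(1))\,n\delta=(1-\eta-o(1))\,nD/T$. Since $\eta$ is arbitrary, no constant below one is valid. ∎
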